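\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\pred}[1]{\mathtt{#1}}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\ys}{\mathbf{y}}
\newcommand{\Fp}{\mathbb{F}_p}
\DeclareMathOperator{\ext}{ext}

\begin{document}

\title{Tight Bounds on Modular Skolemization\\ for Weighted First-Order Model Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skolemization for weighted first-order model counting removes existential quantifiers by adding predicates with negative weights. It is modular: counts remain exact when a query is conjoined to the theory. We prove that the arity and the number of variables it uses are optimal in the worst case, already on graphs. Every modular Skolemization of ``any $k$ vertices have a common neighbor'' needs a new predicate of arity at least $k$, however many variables it uses, and needs $k+1$ variables, whatever arities it uses. For every predicate defined by nonrecursive rules without negation, equality or constants, we then determine all achievable combinations of arity and variables. The bounds allow arbitrary complex weights and use no complexity assumption. Extending the graph bound to procedures that multiply the count by $n!$ on domains of size $n$ would prove $\mathrm{P}\neq\mathrm{NP}$. For a sentence with a predicate of arity $k+1$, we show that the arity bound survives every nonzero rescaling.
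\end{abstract}

\section{Introduction}

Weighted first-order model counting (WFOMC) asks for the total weight of the models of a sentence over a finite domain. Lifted inference in relational probabilistic models reduces to this task~\cite{VdB11,GD11}. The basic counting algorithms accept only universally quantified sentences. Van den Broeck, Meert and Darwiche~\cite{VMD14} showed that nothing is lost by this restriction. Their Skolemization replaces an existential quantifier by a weaker universal constraint, and uses a weight of $-1$ to cancel the extra models. It is \emph{modular}, so a theory can be transformed once and then used with any query. It has become a standard first step in model counting algorithms~\cite{BVGS15,KL18,Kuz21}.

The transformation has a price. Removing a quantifier from a formula with $k$ other free variables adds predicates of arity $k$, each with $n^k$ ground atoms on a domain of size $n$. Thus a theory about a graph can turn into a theory about high-dimensional tables. One may hope that a more ingenious cancellation scheme would manage with binary predicates, perhaps in exchange for longer clauses. One may also hope that new predicates could lower the number of logical variables, on which the known running time guarantees depend.

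This paper shows that, for modular Skolemization, \emph{both hopes fail}. Consider the sentence
\begin{align}\label{f:common}
\Delta_k:\qquad \forall x_1,\dots,\forall x_k,\exists y,~ \pred{E}(x_1,y)\land\dots\land\pred{E}(x_k,y).
\end{align}
The procedure of~\cite{VMD14} handles it with one new predicate of arity $k$ and with $k+1$ variables. We prove that neither number can be lowered, even when the other is unrestricted (Theorem~\ref{thm:graph}). To our knowledge, no lower bound that grows with $k$ was previously known for the arity.

The method has several further consequences. First, it gives \emph{exact answers for individual theories}. For a predicate defined by nonrecursive rules without negation, equality or constants, we characterize all achievable pairs of arity and number of variables (Theorem~\ref{thm:rules}). It is always optimal to remove redundancy from the rules, regroup their quantifiers, and apply the known cancellation. Second, it identifies the definitions of this kind that any modular encoding can bring into a logic with a given number of variables. Finally, it separates exact encodings from rescaled ones as targets for lower bounds. Our graph bound is unconditional, whereas its analogue for encodings that gain a factor $n!$ would imply $\mathrm{P}\neq\mathrm{NP}$.

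\section{Modular Skolemization}\label{s:defs}

We first say which transformations our bounds cover, and then recall the known one.

\subsection{Background}

Theories are written in first-order logic without functions or constants, and domains are finite and nonempty. Queries may name domain elements. A \emph{world} is a domain together with a truth value for each ground atom of the vocabulary. A theory is in \emph{Skolem normal form with $v$ variables} if each of its sentences consists of at most $v$ universal quantifiers followed by a quantifier-free formula. Such a theory can be written as one sentence $\forall z_1,\dots,\forall z_v,~\theta$. We allow equality in $\theta$, which only strengthens the lower bounds.

Each predicate $\pred{R}$ has a weight $w(\pred{R})$ for its true atoms and a weight $\bar w(\pred{R})$ for its false atoms. The weight of a truth assignment is the product of the weights of its literals. The WFOMC of a theory is the total weight of its models.

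\subsection{Definitions}

A Skolemization of $\Delta$ is a theory $\Delta'$ in Skolem normal form, over the \emph{old} predicates of $\Delta$ and finitely many \emph{new} ones. The old predicates keep their weights, which we assume to be nonzero. The new predicates receive arbitrary complex weights. Neither $\Delta'$ nor the weights depend on the domain.

Following~\cite{VMD14}, the Skolemization is modular if $\Delta\land\phi$ and $\Delta'\land\phi$ have the same WFOMC for every domain and every query $\phi$ over the old predicates. For a world $M$ over the old predicates, let $\ext(M)$ be the total weight of those assignments to the new atoms that extend $M$ to a model of $\Delta'$. Modularity is equivalent to
\begin{align}\label{f:modular}
\ext(M)=\begin{cases}1&\text{if } M\models\Delta,\\ 0&\text{otherwise,}\end{cases}\qquad\text{for all } M.
\end{align}
For one direction, let $\phi$ be the conjunction of all literals of $M$. For the other, sum over the worlds that satisfy $\phi$.

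\begin{definition}
Let $r\geq0$ and $v\geq1$. An \emph{$(r,v)$-Skolemization} of $\Delta$ is a modular Skolemization with $v$ variables whose new predicates have arity at most $r$.
\end{definition}

There is no limit on the number of new predicates or on the length of $\Delta'$.

\subsection{Algorithms}

Let $\phi$ be quantifier-free. The elimination step of~\cite{VMD14} replaces a subformula $\exists\ys,\phi(\xs,\ys)$ by a new atom $\pred{Z}(\xs)$ and adds the universal closures of
\begin{align}\label{f:step}
\phi(\xs,\ys)\Rightarrow\pred{Z}(\xs),\qquad
\phi(\xs,\ys)\Rightarrow\pred{S}(\xs),\qquad
\pred{Z}(\xs)\lor\pred{S}(\xs).
\end{align}
All new weights are $1$, except that $\bar w(\pred{S})=-1$. If $\xs$ has a witness, both new atoms must be true. If it has none, the two assignments with $\pred{Z}(\xs)$ true cancel, and one assignment of weight $1$ with $\pred{Z}(\xs)$ false remains. We let $\ys$ be a sequence of variables, as Kuusisto and Lutz~\cite{KL18} do.

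Applied from the inside out, this step turns any sentence that is written with $v$ variable names into a $(v-1,v)$-Skolemization.

\section{Lower Bounds on Graphs}\label{s:graph}

\subsection{Motivation}

Two standard approaches do not give a lower bound here. A preservation argument would exhibit an unwanted model of $\Delta'$, but unwanted models are permitted as long as they cancel. A size argument would say that there are too few new atoms, but a single new binary predicate already has as many atoms as the graph. We use symmetry and divisibility instead.

\subsection{Result}

\begin{theorem}[Optimality]\label{thm:graph}
Let $k\geq1$. The sentence $\Delta_k$ has an $(r,v)$-Skolemization if and only if $r\geq k$ and $v\geq k+1$. The lower bounds hold even if Equation~\ref{f:modular} is required only for simple undirected graphs.
\end{theorem}

All proofs are in the appendix. The basic tool is a pair of worlds that no $(r,v)$-Skolemization can tell apart modulo a prime $p$. Call a tuple \emph{small} if it has length at most $r$ and at most $v$ distinct entries. A \emph{partial isomorphism} is a bijection between subsets of two worlds that preserves the truth values of all atoms.

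\begin{definition}[Twins]\label{def:twins}
Worlds $A$ and $B$ of equal size are \emph{$(r,v,p)$-twins} if a finite $p$-group $G$ acts on both by automorphisms, and there is a family of partial isomorphisms from $B$ to $A$, called \emph{windows}, with the following properties.
\begin{itemize}
\item[(T1)] Every set of at most $v$ elements of $B$ lies in the domain of a window. Every set of at most $v$ elements of $A$ lies in the range of a window.
\item[(T2)] Each window has a $G$-invariant domain and commutes with $G$.
\item[(T3)] Two windows that are defined on the same small tuple map it into the same $G$-orbit. The same holds for the inverses of windows.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:twins}
Suppose that for every prime $p$ there are $(r,v,p)$-twins with $A\models\Delta$ and $B\not\models\Delta$. Then $\Delta$ has no $(r,v)$-Skolemization.
\end{lemma}

\subsection{Intuition}

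An assignment to the new atoms that is not fixed by $G$ belongs to a set of equivalent assignments whose size is divisible by $p$. Modulo $p$, we may therefore assume that the new predicates respect all of $G$.

In our twins for $\Delta_k$, the variables $x_1,\dots,x_k$ range over $k$ copies of a vector space $V$. A tuple $(u_1,\dots,u_k)$ has a common neighbor exactly when $u_1+\dots+u_k$ lies on one of a list of affine hyperplanes. In $A$ the hyperplanes cover $V$. In $B$ each is replaced by a parallel hyperplane that misses the origin.

Any $v$ of the hyperplanes have independent normals, so one translation moves them from their positions in $B$ to their positions in $A$. Hence no single ground clause sees a difference. Different clauses need different translations, and a new predicate could expose this by recording information about $u_1+\dots+u_k$. But $G$ contains every translation of the $k$ copies that preserves the sum. On any $k-1$ copies, it contains all translations. An invariant predicate therefore needs $k$ arguments to record the sum.

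\subsection{Properties}

Probabilities are ratios of counts, so it would be harmless to multiply all counts on domains of size $n$ by a factor $c_n\neq0$. We speak of a Skolemization \emph{up to $c_n$} when the value $1$ in Equation~\ref{f:modular} is replaced by $c_n$. Lemma~\ref{lem:twins} and Theorem~\ref{thm:graph}'s lower bounds still hold when all $c_n$ lie in a finitely generated subgroup of $\mathbb{C}^\times$, for example when $c_n=2^{-n^2}$. A factorial is different, because it pays for a linear order, which destroys all symmetry.

\begin{proposition}\label{prop:barrier}
If $\mathrm{P}=\mathrm{NP}$, then there is an $r$ such that every $\Delta_k$ has an $(r,r)$-Skolemization up to $n!$.
\end{proposition}

This obstacle disappears when the old vocabulary may grow with $k$.

\begin{proposition}\label{prop:robust}
Let $k\geq1$. Every Skolemization of $\forall x_1,\dots,\forall x_k,\exists y,~\pred{R}(x_1,\dots,x_k,y)$ up to nonzero factors $c_n$ has a new predicate of arity at least $k$. This holds even if the new weights may depend on $n$.
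\end{proposition}

\section{Optimal Encodings of Rules}\label{s:rules}

Probabilistic logic programs and Markov logic networks are encoded for WFOMC by sentences of the form
\begin{align*}
\Delta_\psi:\qquad\forall\xs,~\pred{P}(\xs)\Leftrightarrow\psi(\xs).
\end{align*}
In the first case $\psi$ is the disjunction of the rule bodies for $\pred{P}$, and in the second it is a weighted formula~\cite{VMD14}. We now find the best Skolemizations of $\Delta_\psi$ for positive existential $\psi$.

\subsection{Representation}

Let $\xs$ be a possibly empty sequence of distinct \emph{head variables}. A \emph{body} $q(\xs)$ is a conjunction of atoms in which all other variables are existentially quantified. It contains no negation, equality or constants, and does not mention $\pred{P}$. We count all of $\xs$ among its variables. From now on, $\psi$ is a nonempty disjunction of bodies, that is, a union of conjunctive queries.

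A \emph{homomorphism} between bodies is a map on variables that fixes $\xs$ and sends atoms to atoms. We call $\psi$ \emph{reduced} if there is no homomorphism between two of its bodies, and every homomorphism from a body to itself is bijective. An equivalent reduced formula can always be computed by deleting redundant bodies and redundant parts of bodies~\cite{CM77,SY80}.

The graph $H_q$ has the variables of $q$ as vertices. Two of them are adjacent if they share an atom or are both head variables. A \emph{block} is a connected component of $H_q-\xs$. Its \emph{frontier} is the set of head variables adjacent to it.

A \emph{tree decomposition} of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. It is an \emph{$(r,v)$-decomposition} if all bags have at most $v$ vertices and adjacent bags share at most $r$.

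\subsection{Characterization}

\begin{theorem}[Exact Trade-Off]\label{thm:rules}
Let $\psi$ be a reduced disjunction of bodies. Then $\Delta_\psi$ has an $(r,v)$-Skolemization if and only if, for every body $q$ of $\psi$,
\begin{itemize}
\item[(i)] every block of $q$ has a frontier of size at most $r$, and
\item[(ii)] $H_q$ has an $(r,v)$-decomposition.
\end{itemize}
\end{theorem}

In particular, the achievable pairs can be computed from $\psi$. The least arity is the size of the largest frontier, or $0$ if there is no block. With unrestricted arity, $v$ variables suffice exactly when every $H_q$ has treewidth below $v$.

\subsection{Examples}

Take the definition
\begin{align*}
\forall x,\forall y,~\pred{Grandparent}(x,y)\Leftrightarrow\exists z,~\pred{Parent}(x,z)\land\pred{Parent}(z,y).
\end{align*}
Its only block has frontier $\{x,y\}$, and its graph is a triangle. The achievable pairs are those with $r\geq2$ and $v\geq3$. No collection of unary predicates suffices, however long the clauses are.

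The two resources can also compete. Let a proposition $\pred{P}$ be defined by
\begin{align*}
\exists y_1,\dots,\exists y_\ell,~\pred{E}(y_1,y_2)\land\dots\land\pred{E}(y_{\ell-1},y_\ell)\land\pred{E}(y_\ell,y_1),
\end{align*}
where $\ell\geq4$. The frontier is empty and the graph is a cycle. A cycle has a $(2,3)$-decomposition and needs a bag of size three. It has no cut vertex, so if adjacent bags share at most one vertex, some bag contains the whole cycle. The minimal pairs are therefore $(0,\ell)$ and $(2,3)$. Unary predicates save no variables, while binary predicates save all but three.

Modularity is essential in Theorem~\ref{thm:rules}. With unit weights, $\Delta_\psi$ has the same count as $\forall\xs,\neg\pred{P}(\xs)$ over the same vocabulary, whatever $\psi$ is. That replacement is of no use for answering queries.

\section{Liftability Implications}

WFOMC takes time polynomial in the domain size for every fixed two-variable sentence~\cite{VMD14}. A natural way to extend this guarantee is to encode other theories with two variables. Call an arbitrary first-order sentence $\Delta'$, with weighted new predicates of any arity, a \emph{modular encoding} of $\Delta$ if it satisfies Equation~\ref{f:modular}. Skolemizing $\Delta'$ from the inside out preserves both this equation and the number of variables. Our theorems therefore give the following.

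\begin{corollary}
The sentence $\Delta_k$ has no modular encoding with $k$ variables. For a reduced disjunction of bodies $\psi$, the sentence $\Delta_\psi$ has a modular encoding with $v$ variables if and only if every $H_q$ has treewidth below $v$.
\end{corollary}

Modular encodings into two variables thus reach exactly the definitions whose graphs $H_q$ are forests. This limits a method. It does not say that the remaining definitions are hard to count.

\section{Related Work}

The upper bounds in this paper use the cancellation of Van den Broeck, Meert and Darwiche~\cite{VMD14}, in the form for quantifier sequences given by Kuusisto and Lutz~\cite{KL18}. T\'oth and Ku\v{z}elka~\cite{TK24} study the cost of related encodings for counting quantifiers and improve the upper bounds. Jaeger~\cite{Jae15} and Beame et al.~\cite{BVGS15} prove hardness results for lifted inference. The latter give a $\#\mathrm{P}_1$-hard sentence with three variables, which conditionally rules out a general reduction to two. Our bounds are unconditional and apply to every arity and number of variables.

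The parameters in Theorem~\ref{thm:rules} come from database theory. Dalmau, Kolaitis and Vardi~\cite{DKV02} relate the treewidth of a minimized query to the number of variables in an equivalent positive formula, and Bova and Chen~\cite{BC17} treat equivalent first-order formulas. These results concern logical equivalence, without new weighted predicates. The largest frontier is the strict star size of Chen and Mengel~\cite{CM15}. Dell, Roth and Wellnitz~\cite{DRW19} call it the dominating star size, and derive time lower bounds from it under the strong exponential time hypothesis.

Arity hierarchies are known for other notions of definability. They include existential second-order logic over vocabularies of growing arity~\cite{Ajt83}, generalized quantifiers~\cite{Hel96}, and fixed-point logics~\cite{Gro96}. In those logics, a first-order sentence such as $\Delta_k$ needs no auxiliary relations at all.

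Our proofs borrow several ideas. Discarding nontrivial orbits modulo a prime is classical, and is used for logically defined classes by Blatter and Specker~\cite{BS84} and for homomorphisms by Faben and Jerrum~\cite{FJ15}. The twins for condition~(ii) adapt the construction of Cai, F\"urer and Immerman~\cite{CFI92}, whose connection to treewidth appears in~\cite{ABD07,DR07}. They also rely on a duality theorem of Diestel and Oum~\cite{DO19}. Proposition~\ref{prop:robust} is an application of H\aa stad's switching lemma~\cite{Has86}. What we add is the criterion of Lemma~\ref{lem:twins} and the hyperplane construction, which keeps the arity bound in force for any number of variables.

\section{Conclusions}

We showed that modular Skolemization cannot in general use smaller arities or fewer variables than the known procedure, even on graphs. For definitions by positive nonrecursive rules without equality or constants, we found the exact trade-off between the two. We have not determined the least arity for transformations of $\Delta_k$ that preserve only the total count.

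\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:twins}}\label{a:twins}

Suppose that $\Delta'=\forall z_1,\dots,\forall z_v,~\theta$ is an $(r,v)$-Skolemization of $\Delta$.

\paragraph{Choose the Prime}
Let $R\subseteq\mathbb{C}$ be the ring generated by $1$ and the new weights. It is a finitely generated $\mathbb{Z}$-algebra, so its quotient by a maximal ideal is a finite field. Let $p$ be the characteristic of that field. Then $pR$ contains no unit of $R$. Take twins $A\models\Delta$ and $B\not\models\Delta$ for this $p$. We will show that $\ext(A)-\ext(B)\in pR$, which contradicts Equation~\ref{f:modular}.

For a Skolemization up to factors from a finitely generated subgroup of $\mathbb{C}^\times$, first adjoin the generators and their inverses to $R$. Each $c_n$ is then a unit, and the same contradiction results.

\paragraph{Keep the Invariant Assignments}
A new atom with more than $v$ distinct arguments occurs in no grounding of $\theta$. Such atoms contribute a factor in $R$ that depends only on the domain size. We may therefore consider only assignments to new atoms on small tuples.

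The group $G$ permutes the satisfying assignments and preserves their weights. Every orbit of size greater than one has size divisible by $p$. Modulo $pR$, only the $G$-invariant assignments contribute.

\paragraph{Match the Orbits}
Send a small tuple $t$ of $B$ to the orbit of $f(t)$, where $f$ is any window defined on $t$. By (T1) and (T3) this is well defined, and by (T2) it depends only on the orbit of $t$. The inverses of windows give the inverse map. We obtain a bijection between the orbits of small tuples of $B$ and those of $A$. It preserves orbit sizes, because windows are injective and commute with $G$.

This bijection matches the invariant assignments on $B$ with those on $A$, and matched assignments have equal weight. Under matched assignments, every window also preserves the new atoms on small tuples. By (T1), a grounding of $\theta$ that fails on either side gives one that fails on the other. So the invariant satisfying assignments have the same total weight on both sides. \qed

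\paragraph{A Common Format}
All our twins have the following form. A finite abelian $p$-group $\Gamma$, written additively, acts by automorphisms on a world $C$. The worlds $A$ and $B$ are induced on subsets of $C$ that are preserved by a subgroup $G$. A window is given by a pair $(\gamma,U)$, where $U\subseteq C$ is $\Gamma$-invariant and $\gamma\in\Gamma$ maps $B\cap U$ onto $A\cap U$.

Then (T2) is automatic. Both halves of (T3) follow if, for any two windows $(\gamma,U)$ and $(\gamma',U')$,
\begin{align}\label{f:orbit}
(\gamma'-\gamma)\,t\in G\,t
\end{align}
for all small tuples $t$ over $U\cap U'$.

\section{Proof of Theorem~\ref{thm:graph}}\label{a:graph}

Formula~\ref{f:step} gives a $(k,k+1)$-Skolemization. For the lower bounds, we need hyperplanes that cover a space thoroughly although any few of them have independent normals.

\begin{lemma}\label{lem:planes}
For every prime $p$ and every $m\geq1$, there are a space $V=\Fp^d$, linear forms $\lambda_1,\dots,\lambda_N$ on $V$, and scalars $a_1,\dots,a_N$ such that
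\begin{itemize}
\item[(H1)] any $m$ or fewer forms with distinct indices are linearly independent, and
\item[(H2)] for any $m$ or fewer vectors, any linear form $\mu$ and any $b\in\Fp$, there is a $j$ such that $\lambda_j$ agrees with $\mu$ on these vectors and $a_j=b$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N=d^2$, and choose all $\lambda_j$ and $a_j$ independently and uniformly. There are at most $(pN)^m$ nontrivial linear combinations of at most $m$ forms, and each vanishes with probability $p^{-d}$.

Condition (H2) consists of at most $p^{dm+m+1}$ requirements, since only the values of $\mu$ on the chosen vectors matter. Each index $j$ meets a given requirement with probability at least $p^{-m-1}$. The total probability of failure is therefore at most
\[
(pd^2)^m p^{-d}+p^{dm+m+1}\exp(-d^2p^{-m-1}),
\]
which is below $1$ for large $d$.
\end{proof}

Fix $p$ and $v$, and apply the lemma with $m=v$. For a $k$-tuple $c$ of scalars or vectors, write $s(c)=c_1+\dots+c_k$.

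\paragraph{Build the Graphs}
The undirected graph $C$ has three kinds of vertices:
\begin{itemize}
\item[--] the sets $X_i=\{x_i\}\times V$, for $1\leq i\leq k$,
\item[--] the \emph{witnesses} $(j,c)$, for $1\leq j\leq N$ and $c\in\Fp^k$, and
\item[--] disjoint sets $D_1,\dots,D_k$ of $k+1$ vertices each.
\end{itemize}
Join $(x_i,u)$ to $(j,c)$ when $\lambda_j(u)=c_i$. Join each vertex of $D_i$ to every other vertex outside $X_i$. There are no further edges.

The group $\Gamma=V^k$ acts by automorphisms. An element $\gamma$ fixes the vertices of every $D_i$ and maps
\begin{align}\label{f:action}
(x_i,u)\mapsto(x_i,u+\gamma_i),\qquad
(j,c)\mapsto\bigl(j,\;c+(\lambda_j(\gamma_1),\dots,\lambda_j(\gamma_k))\bigr).
\end{align}
It thus adds $\lambda_j(s(\gamma))$ to $s(c)$. Obtain $A$ from $C$ by deleting the witnesses with $s(c)\neq a_j$, and $B$ by deleting those with $s(c)\neq1$. The two graphs have equal size, and both are preserved by $G=\{\gamma: s(\gamma)=0\}$.

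\paragraph{Evaluate the Sentence}
Consider $k$ vertices of $A$, not necessarily distinct. If none lies in $X_i$ for some $i$, then a vertex of $D_i$ not among them is a common neighbor. Otherwise they are $(x_1,u_1),\dots,(x_k,u_k)$ in some order. By (H2), some $j$ has $\lambda_j(u_1+\dots+u_k)=0=a_j$. The witness $(j,(\lambda_j(u_1),\dots,\lambda_j(u_k)))$ then belongs to $A$ and is a common neighbor. Hence $A\models\Delta_k$.

A common neighbor of $(x_1,0),\dots,(x_k,0)$ must be a witness with $c=0$. There is none in $B$, so $B\not\models\Delta_k$.

\paragraph{Compare Translations}
For a set $J$ of at most $m$ indices, let $U_J$ consist of all vertices of $C$ except the witnesses with $j\notin J$. By (H1), we can choose $\gamma_J\in\Gamma$ with
\[
\lambda_j(s(\gamma_J))=a_j-1\qquad\text{for all } j\in J.
\]
Take $\gamma_\emptyset=0$. Then $\gamma_J$ maps $B\cap U_J$ onto $A\cap U_J$.

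Let $t$ be a tuple over $U_J\cap U_{J'}$ with no entry in $X_i$, for some $i$. We claim that Equation~\ref{f:orbit} holds for $t$, $\gamma_J$ and $\gamma_{J'}$. Put $\delta=\gamma_{J'}-\gamma_J$, and let $\varepsilon\in\Gamma$ have $s(\delta)$ in coordinate $i$ and zero elsewhere. We have $\lambda_j(s(\delta))=0$ for all $j\in J\cap J'$, so $\varepsilon$ fixes every witness in $t$. It fixes the other entries because they lie outside $X_i$. Therefore $\delta t=(\delta-\varepsilon)t$, and $\delta-\varepsilon\in G$.

\paragraph{Bound the Arity}
Suppose that $r<k$, and use the windows $(\gamma_J,U_J)$. They satisfy (T1) because $m\geq v$. Every small tuple misses some $X_i$, so the claim gives (T3). Lemma~\ref{lem:twins} now excludes an $(r,v)$-Skolemization.

\paragraph{Bound the Variables}
Suppose that $v\leq k$, with $r$ arbitrary. Use the window $(0,U_\emptyset)$ and all windows $(\gamma_J,U_J\setminus X_i)$. A set of at most $k$ vertices either misses some $X_i$ or is contained in $X_1\cup\dots\cup X_k$. This gives (T1). A tuple that meets every $X_i$ belongs to at most one window, and the claim covers all other tuples. This gives (T3), and Lemma~\ref{lem:twins} applies again.

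In both cases, Equation~\ref{f:modular} is used only for the simple graphs $A$ and $B$. \qed

\section{Proof of Theorem~\ref{thm:rules}}

For a block $Y$, its \emph{block formula} is the conjunction of the atoms that meet $Y$, with the variables of $Y$ existentially quantified. Its free variables form the frontier. A body is equivalent to the conjunction of its block formulas and its atoms over $\xs$.

\subsection{The Conditions Suffice}

Let $Y$ be a block of $q$ with frontier $F$. Restrict the bags of an $(r,v)$-decomposition of $H_q$ to $Y\cup F$. Every clique lies in a bag. We can therefore root the tree at a bag that contains $F$, and assign each atom that meets $Y$ to a bag containing its variables.

For a node $b$, let $F_b$ be the intersection of its bag with the bag of its parent. At the root, let $F_b=F$. Define $\phi_b(F_b)$ as the conjunction of the atoms assigned to $b$ and the formulas of its children, with the variables of the bag outside $F_b$ existentially quantified. The bags containing a variable form a subtree, so the formula at the root is equivalent to the block formula.

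Eliminate these subformulas from the leaves upward with Formula~\ref{f:step}. The step at $b$ uses only the variables of one bag, and its new predicates have arity $|F_b|\leq r$. What remains of $\Delta_\psi$ is a universal sentence in $\xs$. Since $\xs$ is a clique of $H_q$, it has at most $v$ variables.

\subsection{Covers of a Body}

Both lower bounds use worlds of the following kind. A \emph{cover} of $q$ is a finite set with a map $\pi$ to the variables of $q$ and a symmetric \emph{compatibility} relation. We say that an element $e$ lies \emph{above} $\pi(e)$. An atom $\pred{R}(t)$ is true in the cover exactly when
\begin{itemize}
\item[--] $\pred{R}(\pi(t))$ is an atom of $q$,
\item[--] entries of $t$ above the same variable are equal, and
\item[--] entries of $t$ above distinct variables are compatible.
\end{itemize}
A subset of a cover is again a cover. A map that preserves $\pi$ and sends compatible pairs to compatible pairs preserves true atoms.

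\begin{lemma}\label{lem:section}
Let $\psi$ be reduced, let $M$ be a cover of one of its bodies $q$, and let $\pi(t)=\xs$. Then $M\models\psi(t)$ if and only if $t$ extends to a choice of one element above each variable of $q$, such that distinct variables sharing an atom receive compatible elements.
\end{lemma}

\begin{proof}
Such a choice satisfies $q$. Conversely, let $g$ be a satisfying assignment of some body $q'$ with $g(\xs)=t$. Then $\pi\circ g$ is a homomorphism from $q'$ to $q$. As $\psi$ is reduced, $q'=q$ and $\pi\circ g$ is bijective. Its inverse is one of its powers, and hence also a homomorphism. The assignment $g\circ(\pi\circ g)^{-1}$ is the required choice.
\end{proof}

We will first build twins $A$ and $B$ without the predicate $\pred{P}$, and then add it as follows. In $A$, let $\pred{P}(t)$ hold exactly when $\psi(t)$ does, so that $A\models\Delta_\psi$. In $B$, put
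\begin{align}\label{f:pullback}
B\models\pred{P}(t)\quad\text{iff}\quad A\models\psi(f(t)),\qquad\text{for a window $f$ defined on $t$.}
\end{align}
We must check that such a window exists and that its choice does not matter. Once this is done, all windows preserve $\pred{P}$, and $\pred{P}$ is $G$-invariant by (T2). The worlds then remain twins.

\subsection{Condition (i) Is Necessary}

Suppose that a block $Y$ of a body $q$ has frontier $x_1,\dots,x_k$ with $k>r$. Fix $p$. Apply Lemma~\ref{lem:planes} with an $m$ that is at least $v$ and at least the number of variables of every body.

\paragraph{Build the Twins}
The cover $C$ has the elements $(x_i,u)$ above $x_i$, for $i\leq k$ and $u\in V$. Above each $y\in Y$ it has the witnesses $(y,j,c)$, for $1\leq j\leq N$ and $c\in\Fp^k$. Above every other variable it has one element. The element $(x_i,u)$ is compatible with $(y,j,c)$ exactly when $\lambda_j(u)=c_i$. Two witnesses are compatible exactly when they carry the same pair $(j,c)$. All other pairs are compatible.

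Let $\Gamma=V^k$ act by Formula~\ref{f:action}, leaving the label $y$ and the remaining elements fixed. Define $A$, $B$, $G$ and the windows $(\gamma_J,U_J)$ as in Appendix~\ref{a:graph}. The comparison of translations given there applies unchanged. Since $r<k$, the worlds are $(r,v,p)$-twins.

\paragraph{Add the Head Predicate}
Every tuple of length $|\xs|\leq m$ lies in a window, and its images under two windows differ by an element of $\Gamma$. It is therefore enough to show the following: if $\delta\in\Gamma$, both $t$ and $\delta t$ lie in $A$, and $A\models\psi(t)$, then $A\models\psi(\delta t)$.

Let $g$ be a satisfying assignment of a body in $A$, with $g(\xs)=t$. Then $\delta\circ g$ satisfies that body in $C$. Its image $I$ has at most $m$ elements, but may contain witnesses outside $A$. Consider each pair $(j,c)$ that occurs in $I$ and has $s(c)\neq a_j$. By (H2), there is a $j'$ with $a_{j'}=s(c)$ such that $\lambda_{j'}(u)=\lambda_j(u)$ for all $(x_i,u)\in I$. Replace every element $(y,j,c)$ of $I$ by $(y,j',c)$.

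This defines a map from $I$ to $A$ that preserves $\pi$ and sends compatible pairs to compatible pairs. It fixes $I\cap A$, and in particular $\delta t$. Hence $A\models\psi(\delta t)$, and Equation~\ref{f:pullback} is well defined.

\paragraph{Find a Violation}
Let $t$ be the tuple above $\xs$ that has $(x_i,0)$ above $x_i$ for all $i\leq k$. By (H2), some $j$ has $a_j=0$. The witnesses $(y,j,0)$ show that $A\models\psi(t)$. The window $(0,U_\emptyset)$ fixes $t$, so $B\models\pred{P}(t)$.

Suppose that $B\models\psi(t)$, and take the choice given by Lemma~\ref{lem:section}. Since $Y$ is connected, all its variables receive the same pair $(j,c)$. Each $x_i$ with $i\leq k$ shares an atom with a variable of $Y$, so $c_i=\lambda_j(0)=0$. This contradicts $s(c)=1$. Thus $B\not\models\Delta_\psi$, and Lemma~\ref{lem:twins} applies.

\subsection{Graphs Without a Decomposition}

For condition (ii) we need a consistent way to avoid small sets of vertices.

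\begin{lemma}\label{lem:escape}
Let $H$ be a graph with no $(r,v)$-decomposition. One can choose a vertex $z_W\notin W$ for every set $W$ of at most $v$ vertices, so that the following holds. Whenever $S\subseteq W\cap W'$ and $|S|\leq r$, the vertices $z_W$ and $z_{W'}$ lie in the same component of $H-S$.
\end{lemma}

We derive this from a known theorem. A \emph{separation} of $H$ is a pair $(K,L)$ with $K\cup L=V(H)$ and no edge between $K\setminus L$ and $L\setminus K$. Its \emph{separator} is $K\cap L$, and its \emph{order} is $|K\cap L|$. Write $(K,L)\leq(K',L')$ if $K\subseteq K'$ and $L\supseteq L'$. A set of separations $(K_i,L_i)$, each with $K_i\neq L_i$, is a \emph{star} if $(K_i,L_i)\leq(L_j,K_j)$ for all $i\neq j$.

\begin{theorem}[{Diestel and Oum~\cite[Theorem 9.3]{DO19}}]\label{thm:do}
Let $0\leq\rho\leq v$. If $H$ has no $(\rho,v)$-decomposition, then there is a set $O$ of separations of order at most $\rho$ such that
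\begin{itemize}
\item[(a)] $O$ contains exactly one of $(K,L)$ and $(L,K)$, for each separation of order at most $\rho$,
\item[(b)] if $(K',L')\leq(K,L)\in O$ and $\{K',L'\}\neq\{K,L\}$, then $(L',K')\notin O$, and
\item[(c)] every star contained in $O$ has $|\bigcap_iL_i|>v$.
\end{itemize}
\end{theorem}

Their parameters $k$ and $w$ are our $\rho+1$ and $v+1$. The uncrossing step below follows their Lemma~4.2.

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Take $O$ for $\rho=\min(r,v)$. The graph has more than $v$ vertices, since otherwise a single bag would decompose it.

We first note that $O$ is closed downward among separations of order at most $\rho$. By (a) and (b), the only possible exception is $(L,K)\leq(K,L)\in O$. In that case $L\subseteq K$, so $|L|\leq\rho$, and the star $\{(K,L)\}$ violates (c).

Fix $W$, and let $O_W$ consist of the members of $O$ whose separator is contained in $W$. We claim that the first sides $K$ of these members do not cover $V(H)\setminus W$. Suppose that they do. Among the subsets $\{(K_i,L_i)\}$ of $O_W$ whose first sides cover $V(H)\setminus W$, choose one that minimizes
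\[
\sum_i\bigl(|K_i|+|V(H)\setminus L_i|\bigr).
\]
Suppose that it is not a star, so that $(K_i,L_i)\not\leq(L_j,K_j)$ for some $i\neq j$. This condition is symmetric in $i$ and $j$. The orders of the separations
\[
(K_i\cap L_j,\;L_i\cup K_j)\qquad\text{and}\qquad(K_j\cap L_i,\;L_j\cup K_i)
\]
add up to $|K_i\cap L_i|+|K_j\cap L_j|$. By symmetry, assume that the first has order at most $\rho$. It is strictly below $(K_i,L_i)$, so it belongs to $O$. Its separator is contained in the union of the two old separators, and hence in $W$. The vertices of $K_i\setminus L_j$ lie in $K_j$. Putting it in place of $(K_i,L_i)$ therefore keeps the covering property and lowers the sum, which is impossible.

So the chosen set is a star. A vertex outside $W$ lies in some $K_i$ but not in $K_i\cap L_i$, and hence not in $L_i$. Thus $\bigcap_iL_i\subseteq W$, which contradicts (c) and proves the claim.

Choose $z_W$ outside $W$ and outside all first sides of $O_W$. Suppose that $S\subseteq W\cap W'$, with $|S|\leq r$, separates $z_W$ from $z_{W'}$. Then $|S|\leq\rho$, and some separation $(K,L)$ with separator $S$ has $z_W\in K$ and $z_{W'}\in L$. The choice of $z_W$ excludes $(K,L)$ from $O$, and the choice of $z_{W'}$ excludes $(L,K)$. This contradicts (a).
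\end{proof}

\subsection{Condition (ii) Is Necessary}

Suppose that $\Delta_\psi$ has an $(r,v)$-Skolemization. We already know that (i) holds for all bodies. We also have $|\xs|\leq v$. Otherwise, take a model with $|\xs|$ elements and flip an atom of $\pred{P}$ whose arguments are distinct. This falsifies $\Delta_\psi$, but leaves $\ext$ unchanged, because the atom occurs in no grounding of $\Delta'$.

Now suppose that $H=H_q$ has no $(r,v)$-decomposition, for some body $q$. Fix $p$, and take the vertices $z_W$ of Lemma~\ref{lem:escape}.

\paragraph{Build the Twins}
Above a variable $z$, the cover $C$ has all pairs $(z,h)$, where $h$ maps the neighbors of $z$ in $H$ to $\Fp$. The \emph{charge} of $(z,h)$ is the sum of the values of $h$. For adjacent $z$ and $z'$, the elements $(z,h)$ and $(z',h')$ are compatible exactly when $h(z')+h'(z)=0$. All other pairs are compatible.

Let $\Gamma$ be the group of $\Fp$-valued functions on ordered pairs of adjacent vertices with $\gamma(z,z')=-\gamma(z',z)$. It acts by $(z,h)\mapsto(z,h+\gamma(z,\cdot))$. This preserves compatibility and adds $\partial\gamma(z)=\sum_{z'}\gamma(z,z')$ to the charge. Let $G=\{\gamma:\partial\gamma=0\}$.

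The world $A$ consists of the elements of charge $0$. The world $B$ consists of the elements of charge $1$ above $z_\emptyset$ and those of charge $0$ above all other variables. Both are preserved by $G$.

\paragraph{Define the Windows}
Write $e_z$ for the indicator function of $z$. A path from $z$ to $z'$ carries an element of $\Gamma$ that vanishes off the path and has $\partial\gamma=e_{z'}-e_z$. By Lemma~\ref{lem:escape} with $S=\emptyset$, we can thus choose $\gamma_W$ with $\partial\gamma_W=e_{z_W}-e_{z_\emptyset}$, for every $W$ of size at most $v$.

Let $U_W$ be the set of elements above $W$. Since $z_W\notin W$, the element $\gamma_W$ maps $B\cap U_W$ onto $A\cap U_W$. The windows $(\gamma_W,U_W)$ satisfy (T1). Those with $|W|=1$ show that $A$ and $B$ have equal size.

Let $t$ be a small tuple over $U_W\cap U_{W'}$, and let $S$ be the set of variables below its entries. By Lemma~\ref{lem:escape}, a path in $H-S$ joins $z_W$ to $z_{W'}$. It carries an $\varepsilon\in\Gamma$ with $\partial\varepsilon=e_{z_{W'}}-e_{z_W}$. The path avoids $S$, so $\varepsilon$ fixes $t$. Moreover, $\gamma_{W'}-\gamma_W-\varepsilon\in G$. This proves Equation~\ref{f:orbit}, so $A$ and $B$ are twins.

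\paragraph{Add the Head Predicate}
A tuple $t$ of $B$ of length $|\xs|\leq v$ lies in a window. Let $f$ and $f'$ be two such windows. Atoms over $\xs$ have the same truth value at $f(t)$ and $f'(t)$, because windows are partial isomorphisms. By (i), each block formula of each body depends only on a small subtuple of $t$. The two images of that subtuple lie in one $G$-orbit by (T3), so the block formula has the same truth value at both. Hence so does $\psi$, and Equation~\ref{f:pullback} is well defined.

\paragraph{Find a Violation}
Let $t_0$ be the tuple of elements $(x,0)$ above the head variables. Choosing $(z,0)$ for every $z$ shows that $A\models\psi(t_0)$. Let $t$ be the preimage of $t_0$ under the window with $W=\xs$. Then $B\models\pred{P}(t)$, and the entries of $t$ are pairwise compatible.

Suppose that $B\models\psi(t)$. Lemma~\ref{lem:section} extends $t$ to a choice of elements that are compatible along every edge of $H$. Add up their charges. The two contributions of each edge cancel, so the total is $0$. By the definition of $B$, the total is $1$. Thus $B\not\models\Delta_\psi$, and Lemma~\ref{lem:twins} contradicts the existence of the Skolemization. \qed

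\section{Proof of Proposition~\ref{prop:barrier}}

For a directed graph, let $\sigma$ be the least size of a nonempty set of vertices with no common out-neighbor, or $\infty$ if there is no such set. Then $\Delta_k$ holds exactly when $\sigma>k$. If $\mathrm{P}=\mathrm{NP}$, one deterministic machine computes $\sigma$ in polynomial time.

Apply Fagin's encoding of computations~\cite{Fag74} to this machine. It gives a first-order sentence $\Theta$ which says that a new predicate $<$ is a linear order, that further new predicates describe the run on the adjacency matrix in that order, and that a new unary predicate marks exactly the $\sigma$-th element, if there is one. One-element domains are handled by a separate case in $\Theta$. The run is deterministic, so each order determines all other new predicates.

The statement that none of the first $k$ elements is marked can be written with $<$ and two reused variables. Conjoin it to $\Theta$. A graph on $n$ vertices then has $n!$ satisfying extensions if it satisfies $\Delta_k$, and none otherwise. The arities and the number of variables do not depend on $k$. Give the new predicates unit weights and Skolemize from the inside out. \qed

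\section{Proof of Proposition~\ref{prop:robust}}

We use the switching lemma in the following form~\cite{Has86,OD14}. Leave each variable of a CNF of width $m$ free with probability $\rho$, and otherwise give it a uniformly random value, independently. Then the restricted function has decision tree depth at least $i$ with probability at most $(5\rho m)^i$.

Suppose that all new predicates have arity below $k$. Let $m\geq1$ bound the number of atoms in $\theta$. Put $\rho=1/(20m)$ and $\eta=(1-\rho)/2$, and choose $\ell$ so large that
\[
\alpha=1-(\eta+\rho)^\ell+(\eta+2\rho)^\ell-\eta^\ell>1.
\]
On a domain of size $n\geq\ell$, make $\pred{R}(\xs,y)$ false for all $y$ outside a fixed set of $\ell$ elements. As a function $f$ of the remaining atoms, the sentence is a conjunction of $n^k$ disjoint clauses of length $\ell$. Each assignment to the new atoms turns $\Delta'$ into a CNF of width at most $m$. Since $c_n\neq0$, the function $f$ is a complex linear combination of $T=2^{O(n^{k-1})}$ such CNFs.

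For a nonzero function $g$, let $\kappa(g)=2^{\deg g}$, where $\deg g$ is the degree of its multilinear polynomial. Let $\kappa(0)=0$. The value of $\kappa$ on a linear combination is at most the sum of its values on the terms. It is also multiplicative over functions of disjoint sets of variables.

Apply the random restriction. Degree is at most decision tree depth, so each CNF has expected value of $\kappa$ at most $\sum_{i\geq0}2^i4^{-i}=2$. A clause of $f$ becomes the constant $1$ with probability $1-(\eta+\rho)^\ell$. Otherwise it becomes the disjunction of its $i$ free variables, which has $\kappa=2^i$ for $i\geq1$ and $\kappa=0$ for $i=0$. Its expected value of $\kappa$ is therefore $\alpha$. The clauses are restricted independently, so
\[
\alpha^{n^k}\leq2T=2^{O(n^{k-1})}.
\]
This fails for large $n$. \qed

\end{document}
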